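# A Second-Moment Proof of the Regret Bound for Feature-Based Pool Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent manuscript studies markdown pricing for a pool of $n$ persistent customers whose features are revealed only when they buy. Its main theorem states that a policy based on censored maximum likelihood has regret $O(\sqrt n)$ against both a population benchmark and a hindsight benchmark. The original proof localizes the estimator by Hellinger bounds and then establishes exponential concentration of the score and the Hessian.

We give a short, self-contained proof for the same policy and benchmarks, under slightly weaker assumptions. After $m$ sales, the normalized log-likelihood ratio is at most $\zeta\|\theta-\theta^*\|-c_0\|\theta-\theta^*\|^2$ on the whole parameter set, where $\zeta$ has second moment $O(1/m)$. The estimation rate follows at once, with no localization step. The only probabilistic estimates needed are variance computations, Markov's inequality, and the probability of seeing no sale.

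**Keywords:** Markdown pricing · Pool markets · Censored likelihood · Regret analysis · Second-moment bounds

## 1 Introduction

Learn-then-optimize pricing is usually analyzed by balancing two losses. Collecting $m$ observations costs $O(m)$, and a mean-square estimation error of $O(1/m)$ costs $O(n/m)$ over a market of size $n$. Taking $m$ of order $\sqrt n$ gives regret $O(\sqrt n)$.

In the pool market of [1], the estimation step is the hard part. The sample ends at a random time, and the likelihood depends on earlier prices. The log-likelihood need not be concave, and it can equal $-\infty$ away from the true parameter. The proof of the main regret bound [1, Theorem 2] uses nine lemmas, the central one having eight steps. That lemma confines the estimator to a small ball by Hellinger separation and likelihood envelopes. It then compares derivatives of two likelihoods on the ball and applies scalar and matrix Bernstein inequalities.

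We reprove the theorem with three simplifications. First, we use the inequality

$$\log\frac yz\le\frac{y-z}{z}-\frac{(y-z)^2}{2},\qquad y\in[0,1],\ z\in(0,1],\tag{1}$$

which holds because $(\log)''\le-1$ on $(0,1]$. It bounds the log-likelihood ratio by a function that is smooth everywhere and has its curvature written out. A single argument then covers both nearby and distant parameters. The likelihood itself is never differentiated, and no information matrix is computed.

Second, an event of probability $O(1/m)$ costs only $O(n/m)$ in regret, so exponential tail bounds are unnecessary. The random stopping time is controlled by the mean and variance of one uniform order statistic.

Third, we treat pool depletion and estimation error together, as a perturbation of the weights in one deterministic concave program. This removes the neighborhood on which the residual problem had to be stable, as well as the coupling with an auxiliary policy.

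Section 2 discusses earlier work. Sections 3 and 4 recall the model and the policy. Section 5 states two propositions and the theorem, and Appendices A–C prove them. No result of [1] is assumed.

## 2 Related Literature

The argument draws on three lines of work.

**Pricing in pool markets.** Cui, Jia, and Lavastida [4] introduced the pool model, derived its markdown revenue function, and proved that this function is concave. The feature-based model, the policy, and the theorem are due to [1], whose proof is the only one we know. We keep several of its ideas and prove them again where needed:

- the telescoped revenue formula and its Hessian;
- the change of time that makes purchase times order statistics with i.i.d. features;
- the domination of the censored likelihood by a fixed-price likelihood;
- the comparison of the two benchmarks.

Balancing exploration against squared likelihood-estimation error is familiar from Broder and Rusmevichientong [3].

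**Rates for likelihood estimators.** Comparing a quadratic drift with a random fluctuation is the standard route to rates for M-estimators [10, Section 5.8]. It is also standard to replace the log-likelihood ratio by a better-behaved function [5] and to split the fluctuation into a linear term and a remainder [8]. Ibragimov and Khas'minskii [6] established general moment bounds for likelihood estimators. Uniform control of empirical Hessians appears in Mei, Bai, and Montanari [7], whose rates carry a logarithmic factor. A fixed net for the Hessian is used locally in [1, Lemma 6, Step 6]. Our Lemma 1 is an elementary combination of these devices. What differs from [1] is that it is applied once, on the whole parameter set, to the majorant supplied by (1).

**Stability of optimizers.** Under quadratic growth, an optimizer moves by at most a multiple of the Lipschitz constant of the perturbation; see Shapiro [9] and Bonnans and Shapiro [2, Proposition 4.32]. Appendix B includes this short argument.

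## 3 Market Model and Benchmarks

### 3.1 Customers and valuation segments

There are $n$ independent customers, a horizon $[0,T]$, and prices $p_1>\dots>p_k>0$. Customer $j$ has features $X_j\sim F$ in $\mathcal X\subset\mathbb R^d$ and valuation $V_j=X_j^\top\theta^*+\varepsilon_j$. The shock $\varepsilon_j$ is independent of $X_j$ and has distribution function $G$. She checks the price at the times of an independent Poisson process of rate $\lambda$. At the first check at which the price is at most $V_j$, she buys and leaves.

The seller knows $n$, $F$, $G$, $\lambda$, and a set $\Theta$ containing $\theta^*$. The seller's history $\mathcal H_t$ consists of the posted prices and the time and buyer features of each sale up to time $t$.

With $p_0=\infty$, segment $i\in\{1,\dots,k\}$ consists of the valuations in $[p_i,p_{i-1})$. Its conditional and total probabilities are

$$\pi_i(x;\theta)=G(p_{i-1}-x^\top\theta)-G(p_i-x^\top\theta),\qquad\pi_i(\theta)=\int\pi_i(x;\theta)\,dF(x).$$

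Write $\pi^*=(\pi_i(\theta^*))_{i\le k}$.

**Assumption 1 (Regularity).** *Both $\mathcal X$ and $\Theta$ are compact, and $G$ has a continuously differentiable density $g$.*

In particular, each $\pi_i(\cdot)$ is Lipschitz on $\Theta$.

### 3.2 Markdown schedules and regret

A schedule $\Delta\in\mathbb R_+^k$ posts $p_1,\dots,p_k$ in order, for durations $\Delta_1,\dots,\Delta_k$. Let $\mathcal D_i(s)$ be the set of schedules of total length $s$ with $\Delta_j=0$ for $j<i$, and let $\mathcal D=\mathcal D_1(T)$.

For $j\ge i$, a segment-$i$ customer pays at least $p_j$ exactly when she checks while one of $p_i,\dots,p_j$ is posted. With $p_{k+1}=0$, her expected payment is therefore

$$r_i(\Delta)=\sum_{j=i}^k(p_j-p_{j+1})\bigl(1-e^{-\lambda(\Delta_i+\dots+\Delta_j)}\bigr).\tag{2}$$

On $\mathbb R_+^k$ this function is concave, Lipschitz, and nondecreasing in each coordinate, with values in $[0,p_1]$.

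Put $f=\sum_i\pi_i^*r_i$, and let $N_i$ be the realized number of customers in segment $i$. The population and hindsight benchmarks are

$$\mathrm{OPT}=n\max_{\mathcal D}f,\qquad\mathrm{OPT}^H=\mathbb E\max_{\Delta\in\mathcal D}\sum_iN_ir_i(\Delta).$$

For a policy with expected revenue $J_n$, set $\mathrm{Regret}_n^{\mathrm{pop}}=\mathrm{OPT}-J_n$ and $\mathrm{Regret}_n^H=\mathrm{OPT}^H-J_n$.

## 4 Censored Likelihood and Learning Policy

For a price path $p(\cdot)$, let $H_i(t)=\int_0^t\mathbf 1\{p(s)\le p_i\}\,ds$. The density of a purchase at time $t$ given features $x$, and the probability of no purchase by time $t$, are

$$L(\theta\mid x,t)=\lambda\sum_{i:\,p_i\ge p(t)}\pi_i(x;\theta)e^{-\lambda H_i(t)},\qquad Q_t(\theta)=1-\sum_{i=1}^k\pi_i(\theta)\bigl(1-e^{-\lambda H_i(t)}\bigr).$$

The policy of [1] has parameters $h=c_h(\log n)/n$ and $m=\lceil c_m\sqrt n\rceil$, and runs in three stages.

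1. **Screening and collection.** Post $p_1,p_2,\dots$ for time $h$ each, until one of these intervals contains a sale. Keep that price, say $p_\iota$, until there have been $m$ sales. Denote the sale times by $\tau_1<\dots<\tau_m=\tau$ and the buyers' features by $Y_1,\dots,Y_m$.

2. **Estimation.** Choose a maximizer $\hat\theta$ over $\Theta$ of
$$\ell(\theta)=\sum_{j=1}^m\log L(\theta\mid Y_j,\tau_j)+(n-m)\log Q_\tau(\theta).$$

3. **Continuation.** Follow a schedule $\hat\Delta\in\mathcal D_\iota(T-\tau)$ that maximizes $R^{\mathrm{suf}}(\cdot,\hat\theta)$, where
$$R^{\mathrm{suf}}(\Delta,\theta)=\frac{n-m}{Q_\tau(\theta)}\sum_{i=1}^k\pi_i(\theta)e^{-\lambda H_i(\tau)}r_i(\Delta).\tag{3}$$

Since $r_i=r_{\max(i,\iota)}$ on $\mathcal D_\iota(T-\tau)$, this is the suffix objective of [1, (22)]. Ties may be broken by any measurable rule. Our analysis does not depend on what the policy does if screening finds no sale, if one screening interval contains $m$ sales, or if time runs out.

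## 5 Regret Analysis

As in [1], let $i_0\le k$ be the least index with $\pi_{i_0}^*>0$. Define

$$q_\theta(x)=1-G(p_{i_0}-x^\top\theta)=\sum_{i\le i_0}\pi_i(x;\theta),\qquad A(\theta)=\int q_\theta\,dF.$$

Write $q^*=q_{\theta^*}$ and $A^*=A(\theta^*)=\pi_{i_0}^*$. The features of a customer willing to pay $p_{i_0}$ have law $dP=q^*\,dF/A^*$.

Throughout, $n$ is sufficiently large. Constants may depend on the model, on $\theta^*$, and on $c_h$ and $c_m$, but not on $n$. The value of $C$ may change from line to line.

### 5.1 Collection and estimation

**Assumption 2 (Feature variation).** *For some $c_q,c_g,\kappa>0$, the set*
$$S=\{x\in\mathcal X:\ q^*(x)\ge c_q,\ g(p_{i_0}-x^\top\theta^*)\ge c_g\}$$
*satisfies $\int_Sxx^\top dF(x)\succeq\kappa I_d$.*

**Assumption 3 (Overlap).** *For some $\underline q>0$, we have $q^*\ge\underline q$ almost surely under $P$.*

Assumptions 1–3 follow from the assumptions with the same numbers in [1]. That paper also requires a second derivative of $g$, an interior $\theta^*$, and overlap throughout a neighborhood of $\theta^*$.

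**Proposition 1 (Collection and estimation).** *Let Assumptions 1–3 hold, and let $c_h\ge1/(\lambda A^*)$ and $c_m>0$. There is an event $\mathcal E$, determined by the history through the $m$th sale, such that:*

- *(i) $\mathbb P(\mathcal E^c)\le C/m$;*
- *(ii) on $\mathcal E$, the policy collects at $p_{i_0}$, and the $m$th sale occurs after screening ends, at a time $\tau\le Cm/n<T$;*
- *(iii) $\mathbb E\bigl[\|\hat\theta-\theta^*\|^2\mathbf 1_{\mathcal E}\bigr]\le C/m$.*

Part (iii) comes from a single inequality. For a constant $c_0>0$ and a random variable $\zeta\ge0$ with $\mathbb E[\zeta^2\mathbf 1_{\mathcal E}]\le C/m$, we show that on $\mathcal E$,

$$\frac{\ell(\theta)-\ell(\theta^*)}{m}\le\zeta\|\theta-\theta^*\|-c_0\|\theta-\theta^*\|^2\qquad\text{for all }\theta\in\Theta.\tag{4}$$

The left side is nonnegative at $\hat\theta$, so $\|\hat\theta-\theta^*\|\le\zeta/c_0$. The proof is in Appendix A.

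### 5.2 Loss from the continuation schedule

The second ingredient is deterministic. Lost time has a first-order cost, while incorrect segment weights have a second-order cost.

**Proposition 2 (Continuation loss).** *Let $t\in[0,T]$ and $w\in\mathbb R^k$, and let $\hat\Delta$ maximize $\sum_iw_ir_i$ over $\mathcal D_{i_0}(T-t)$. Then*

$$\max_{\mathcal D}f-f(\hat\Delta)\le C\bigl(t+\|w-\pi^*\|^2\bigr),$$

*where $C$ does not depend on $t$ or $w$.*

The proof, in Appendix B, uses the curvature of $f$ alone.

### 5.3 Regret against both benchmarks

**Theorem 1 (Regret bound).** *Let Assumptions 1–3 hold, with $A^*\ge a_0>0$. For every $c_h\ge1/(\lambda a_0)$ and every $c_m>0$, the policy of Section 4 satisfies*

$$\mathrm{Regret}_n^{\mathrm{pop}}=O(\sqrt n),\qquad\mathrm{Regret}_n^H=O(\sqrt n).$$

This contains [1, Theorem 2], which asserts the same bounds for sufficiently large $c_h$ and $c_m$. Appendix C proves it by applying Proposition 2 to the weights in (3).

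## 6 Conclusion

The $O(\sqrt n)$ guarantee rests on a global quadratic upper bound for the log-likelihood ratio and a quadratic loss bound for one concave program. Second moments suffice because regret is an expectation. The longer analysis in [1] also gives exponential tails for $\hat\theta$, which the theorem does not need and which we do not recover. We do not revisit the separate free-learning and lower-bound results of that paper.

## Bibliography

[1] Anonymous: Learning to price in feature-based pool markets under censored feedback. Manuscript, blinded for review

[2] Bonnans, J.F., Shapiro, A.: *Perturbation Analysis of Optimization Problems*. Springer (2000)

[3] Broder, J., Rusmevichientong, P.: Dynamic pricing under a general parametric choice model. *Operations Research* **60**(4), 965–980 (2012)

[4] Cui, T., Jia, S., Lavastida, T.: From stream to pool: Pricing under the law of diminishing marginal utility (2023), arXiv:2310.19220

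[5] van de Geer, S.: *Empirical Processes in M-Estimation*. Cambridge University Press (2000)

[6] Ibragimov, I.A., Khas'minskii, R.Z.: On moments of generalized Bayesian estimators and maximum likelihood estimators. *Theory of Probability and its Applications* **18**(3), 508–520 (1974)

[7] Mei, S., Bai, Y., Montanari, A.: The landscape of empirical risk for nonconvex losses. *Annals of Statistics* **46**(6A), 2747–2774 (2018), arXiv:1607.06534

[8] Pollard, D.: New ways to prove central limit theorems. *Econometric Theory* **1**(3), 295–313 (1985)

[9] Shapiro, A.: Quantitative stability in stochastic programming. *Mathematical Programming* **67**, 99–108 (1994)

[10] van der Vaart, A.W.: *Asymptotic Statistics*. Cambridge University Press (1998)

## A Statistical Guarantees

### A.1 The collection time as an order statistic

*Proof of Proposition 1(i) and (ii).* Almost surely no customer accepts a price above $p_{i_0}$, so the policy reaches $p_{i_0}$ at time $t_0=(i_0-1)h$ with a full pool. Let $E_j$ be the wait from $t_0$ until customer $j$'s next check. It is exponential with rate $\lambda$ and independent of $(X_j,V_j)$. Define

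$$u(s)=A^*(1-e^{-\lambda s}),\qquad U_j=\begin{cases}u(E_j),&V_j\ge p_{i_0},\\ 1-(1-A^*)e^{-\lambda E_j},&V_j<p_{i_0}.\end{cases}$$

The first case has probability $A^*$ and gives a uniform point of $(0,A^*)$. The second gives a uniform point of $(A^*,1)$. Hence the $U_j$ are i.i.d. uniform on $(0,1)$. As long as $p_{i_0}$ is posted, customer $j$ has bought by time $t_0+s$ exactly when $U_j\le u(s)$.

Let $U$ be the $m$th smallest $U_j$. It has the $\mathrm{Beta}(m,n-m+1)$ law, with mean $m/(n+1)$ and variance $\frac{m(n-m+1)}{(n+1)^2(n+2)}\le m/n^2$. Thus

$$\mathbb E(nU-m)^2\le m+1\le2m.\tag{5}$$

Set

$$\mathcal E=\Bigl\{\min_jU_j\le u(h)\Bigr\}\cap\bigl\{|nU-m|\le m/2\bigr\}.$$

For $0\le s\le1/\lambda$ we have $\lambda A^*s/2\le u(s)\le\lambda s$. By (5) and Markov's inequality,

$$\mathbb P(\mathcal E^c)\le(1-u(h))^n+\frac8m\le n^{-\lambda A^*c_h/2}+\frac8m\le\frac Cm.$$

On $\mathcal E$, the screening interval at $p_{i_0}$ contains a sale. Since $h=o(m/n)$ and $m/n\to0$, we also have

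$$u(h)<\frac m{2n}\le U\le\frac{3m}{2n}\le u\Bigl(\frac{3m}{\lambda A^*n}\Bigr)\le\frac12.$$

So the $m$th sale occurs after screening ends, at the time $\tau$ given by $U=u(\tau-t_0)$, and $\tau\le Cm/n$. The two conditions defining $\mathcal E$ can be read from the times of the first and $m$th sales at $p_{i_0}$. $\square$

### A.2 A fluctuation bound

**Lemma 1.** *Let $B$ be a closed ball centered at $\theta^*$, and let $Y_1,\dots,Y_m$ be i.i.d. with law $P$ on a compact set $\mathcal X_0$. Suppose that $\phi_\theta(x)$ and its first two $\theta$-derivatives are continuous on $B\times\mathcal X_0$, and that $\phi_{\theta^*}=0$. Put*

$$Z(\theta)=\frac1m\sum_{j=1}^m\phi_\theta(Y_j)-\int\phi_\theta\,dP.$$

*For each $\epsilon>0$ there are a constant $C_\epsilon$, independent of $m$, and a random variable $\xi\ge0$ with $\mathbb E\xi^2\le C_\epsilon/m$, such that*

$$Z(\theta)\le\xi\|\theta-\theta^*\|+\epsilon\|\theta-\theta^*\|^2\qquad\text{for all }\theta\in B.$$

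*Proof.* We use the Frobenius norm for matrices. By uniform continuity there is a finite set $\Gamma\subset B$, independent of $m$, such that every $\theta\in B$ has some $\vartheta\in\Gamma$ with $\sup_{x\in\mathcal X_0}\|\nabla^2\phi_\theta(x)-\nabla^2\phi_\vartheta(x)\|\le\epsilon$. Therefore

$$\sup_B\|\nabla^2Z\|\le2\epsilon+\sum_{\vartheta\in\Gamma}\|\nabla^2Z(\vartheta)\|.$$

Let $\rho$ be the radius of $B$. Since $Z(\theta^*)=0$ and $\|\theta-\theta^*\|^2\le\rho\|\theta-\theta^*\|$, Taylor's formula gives the claimed inequality with

$$\xi=\|\nabla Z(\theta^*)\|+\frac\rho2\sum_{\vartheta\in\Gamma}\|\nabla^2Z(\vartheta)\|.$$

This expression involves a fixed number of vector and matrix entries. Each is an average of $m$ bounded, centered, i.i.d. variables, and so has second moment $O(1/m)$. $\square$

### A.3 The global likelihood inequality

*Proof of Proposition 1(iii).* Condition on $U_1,\dots,U_n$, with values in $\mathcal E$. These variables record only each customer's wait $E_j$ and whether she accepts $p_{i_0}$. They determine $\tau$ and the identities and order of the first $m$ buyers. Since waits are independent of features and valuations, $Y_1,\dots,Y_m$ are conditionally i.i.d. with law $P$.

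Write $v=\theta-\theta^*$ and $a(\theta)=A(\theta)/A^*-1$, so that $|a(\theta)|\le C\|v\|$.

**Step 1: A smooth upper bound.** For $t\in[t_0,\tau]$, we have $H_i(t)=0$ if $i>i_0$. If $i\le i_0$, then $H_i(t)\ge t-t_0$, with equality at $i=i_0$. Hence

$$L(\theta\mid Y_j,\tau_j)\le\lambda e^{-\lambda(\tau_j-t_0)}q_\theta(Y_j),\qquad Q_\tau(\theta)\le1-A(\theta)\bigl(1-e^{-\lambda(\tau-t_0)}\bigr)=1-U-Ua(\theta).$$

At $\theta^*$ both bounds are almost surely equalities, because $\pi_i(\cdot\,;\theta^*)=0$ $F$-almost everywhere for $i<i_0$. Apply (1) to the buyer terms and $\log y\le y-1$ to the ratio $Q_\tau(\theta)/Q_\tau(\theta^*)$. This gives

$$\frac{\ell(\theta)-\ell(\theta^*)}m\le\frac1m\sum_{j=1}^m\phi_\theta(Y_j)-\beta\,a(\theta),\tag{6}$$

where

$$\phi_\theta=\frac{q_\theta-q^*}{q^*}-\frac{(q_\theta-q^*)^2}2,\qquad\beta=\frac{(n-m)U}{m(1-U)}=1+\frac{nU-m}{m(1-U)}.$$

**Step 2: Its mean.** We have

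$$q_\theta(x)-q^*(x)=(x^\top v)\int_0^1g\bigl(p_{i_0}-x^\top\theta^*-s\,x^\top v\bigr)\,ds.$$

For $x\in S$, the integrand is continuous, nonnegative, and positive at $s=0$. The integral is thus a positive continuous function on the compact set $S\times\Theta$, and is at least some $\gamma>0$ there. Since $dP\ge c_q\,dF$ on $S$, Assumption 2 gives

$$\int(q_\theta-q^*)^2\,dP\ge c_q\gamma^2\kappa\|v\|^2.$$

Moreover,

$$\int\frac{q_\theta-q^*}{q^*}\,dP=\frac1{A^*}\int_{\{q^*>0\}}q_\theta\,dF-1\le a(\theta).$$

With $c_0=c_q\gamma^2\kappa/4$, it follows that

$$\int\phi_\theta\,dP\le a(\theta)-2c_0\|v\|^2.\tag{7}$$

**Step 3: Its fluctuation.** Apply Lemma 1 with $\epsilon=c_0$, a ball $B\supset\Theta$, and $\mathcal X_0=\{x\in\mathcal X:q^*(x)\ge\underline q\}$. Its hypotheses hold by Assumptions 1 and 3. Together with (6) and (7), it gives

$$\frac{\ell(\theta)-\ell(\theta^*)}m\le Z(\theta)+(1-\beta)a(\theta)-2c_0\|v\|^2\le\bigl(\xi+C|\beta-1|\bigr)\|v\|-c_0\|v\|^2.$$

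This is (4) with $\zeta=\xi+C|\beta-1|$.

On $\mathcal E$ we have $U\le1/2$, so $|\beta-1|\le2|nU-m|/m$. Averaging over $U_1,\dots,U_n$ and using Lemma 1 and (5), we obtain $\mathbb E[\zeta^2\mathbf 1_{\mathcal E}]\le C/m$. Finally, $\ell(\hat\theta)\ge\ell(\theta^*)$ forces $\|\hat\theta-\theta^*\|\le\zeta/c_0$. $\square$

## B Continuation Loss

*Proof of Proposition 2.* The function $f$ does not depend on $\Delta_j$ for $j<i_0$, and it is nondecreasing in $\Delta_{i_0}$. Hence some maximizer of $f$ on $\mathcal D$ lies in $\mathcal D_{i_0}(T)$. Multiplying it by $1-t/T$ moves it by at most $t$ and places it in $\mathcal D_{i_0}(T-t)$. So a maximizer $\Delta^\circ$ of $f$ on $\mathcal D_{i_0}(T-t)$ satisfies

$$f(\Delta^\circ)\ge\max_{\mathcal D}f-Ct.\tag{8}$$

Put $z=\hat\Delta-\Delta^\circ$ and $s_j=z_{i_0}+\dots+z_j$, with $s_{i_0-1}=0$. Since $z_j=s_j-s_{j-1}$ for $j\ge i_0$ and $z_j=0$ otherwise, $\|z\|^2\le4\sum_js_j^2$. Every $r_i$ is concave, and $r_{i_0}$ has weight $A^*$ in $f$. By (2), throughout $\mathcal D_{i_0}(T-t)$,

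$$-z^\top(\nabla^2f)z\ge A^*\lambda^2e^{-\lambda T}\sum_{j=i_0}^k(p_j-p_{j+1})s_j^2\ge\mu\|z\|^2$$

for a constant $\mu>0$ independent of $t$ and $w$. Consequently,

$$\frac\mu2\|z\|^2\le f(\Delta^\circ)-f(\hat\Delta)\le\sum_i(\pi_i^*-w_i)\bigl(r_i(\Delta^\circ)-r_i(\hat\Delta)\bigr)\le C\|w-\pi^*\|\,\|z\|.$$

The first inequality is Taylor's formula with $\nabla f(\Delta^\circ)^\top z\le0$. The second is the optimality of $\hat\Delta$, and the third is the Lipschitz property of the $r_i$. Thus $\|z\|\le C\|w-\pi^*\|$, and so $f(\Delta^\circ)-f(\hat\Delta)\le C\|w-\pi^*\|^2$. Combining this with (8) proves the claim. $\square$

## C Proof of the Regret Bound

*Proof of Theorem 1.* Work on $\mathcal E$, and condition on $\mathcal H_\tau$ and the identities of the $m$ buyers. For each other customer, this imposes only the condition that she has not bought by time $\tau$. By independence across customers, she lies in segment $i$ with probability $\pi_i^*e^{-\lambda H_i(\tau)}/Q_\tau(\theta^*)$, and her later checks form a fresh Poisson process. The conditional expected revenue after $\tau$ is therefore $R^{\mathrm{suf}}(\hat\Delta,\theta^*)$. Since $H_i(\tau)\le\tau\le Cm/n$ and $Q_\tau\le1$,

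$$R^{\mathrm{suf}}(\hat\Delta,\theta^*)\ge(n-m)e^{-\lambda\tau}f(\hat\Delta)\ge nf(\hat\Delta)-p_1(m+\lambda n\tau)\ge nf(\hat\Delta)-Cm.$$

By (3), the schedule $\hat\Delta$ maximizes $\sum_iw_ir_i$ over $\mathcal D_{i_0}(T-\tau)$, where $w_i=\pi_i(\hat\theta)e^{-\lambda H_i(\tau)}$. These weights satisfy $\|w-\pi^*\|\le C(\|\hat\theta-\theta^*\|+\tau)$. Proposition 2 with $t=\tau$ then gives

$$nf(\hat\Delta)\ge\mathrm{OPT}-Cm-Cn\|\hat\theta-\theta^*\|^2.$$

Discard the revenue from the first $m$ sales and all revenue on $\mathcal E^c$. Since $\mathrm{OPT}\le np_1$, Proposition 1 yields

$$\mathrm{Regret}_n^{\mathrm{pop}}\le np_1\mathbb P(\mathcal E^c)+Cm+Cn\,\mathbb E\bigl[\|\hat\theta-\theta^*\|^2\mathbf 1_{\mathcal E}\bigr]\le C\Bigl(m+\frac nm\Bigr)=O(\sqrt n).$$

Finally, $N_i$ is binomial with mean $n\pi_i^*$ and variance at most $n/4$. Since $0\le r_i\le p_1$,

$$\mathrm{OPT}^H-\mathrm{OPT}\le p_1\sum_{i=1}^k\mathbb E|N_i-n\pi_i^*|\le\frac{kp_1}2\sqrt n.$$

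Hence $\mathrm{Regret}_n^H=O(\sqrt n)$ as well. $\square$
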